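\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\let\ep\varepsilon
\let\le\leqslant
\let\ge\geqslant
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\DD}{\mathcal D}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\WW}{\mathcal W}
\newcommand{\tX}{\widetilde X}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact asymptotics of $mm$-entropy\\ of semimartingales in Skorokhod space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Shannon's $mm$-entropy $H^{mm}(\ep,\delta)$ of the distribution of an arbitrary semimartingale $X$ in Skorokhod space. For all but countably many $\delta$, the quantity $\ep^2H^{mm}(\ep,\delta)$ converges to a quantile of an additive functional of $\langle X^c\rangle$. In dimension one this functional is a universal multiple of $\langle X^c\rangle_1$. Under an integrability condition, a similar limit with $\ep^\alpha$ holds if $X^c=0$ and the small jumps are asymptotically $\alpha$-stable, $1<\alpha<2$. For non-degenerate stable-like processes with left continuous parameters having right limits and with index in a compact part of $(1,2)$, the power of $\ep$ is a quantile of the largest index met by the path. The constants are entropy rates of L\'evy processes. They are shown to be positive and continuous, but are not found in closed form.
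\end{abstract}

\section{Introduction}

\subsection{$mm$-entropy: definition and known results}

Consider a Borel probability measure on a separable metric space. For $\ep>0$ and $\delta\in(0,1)$, let $N^{mm}(\ep,\delta)$ be the least number of closed balls of radius $\ep$ whose union has measure at least $1-\delta$. The \emph{$mm$-entropy} is
\[
  H^{mm}(\ep,\delta):=\ln N^{mm}(\ep,\delta).
\]
The notion is due to C.\,Shannon \cite{Sh}, and a close variant was studied in \cite{PRR}. Its present role comes from A.M.\,Vershik's work on invariants of metric measure spaces and dynamical systems, see \cite{VVZ}.

For Gaussian measures in Banach spaces, A.M.\,Vershik and M.A.\,Lifshits \cite{VL} related $mm$-entropy to small ball probabilities. V.O.\,Khamzin and M.A.\,Lifshits \cite{KL} proved that for an $\alpha$-stable L\'evy process in Skorokhod space it has order $\ep^{-\alpha}|\ln\ep|$ if $\alpha<1$. They asked what happens for larger $\alpha$.

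The closest exact results belong to quantization theory. S.\,Dereich and M.\,Scheutzow \cite{DS} proved that a sharp constant exists for fractional Brownian motion in the uniform norm. S.\,Dereich \cite{De} passed from the Wiener process to diffusions with a scalar H\"older diffusion coefficient, and the quadratic variation appears in his answer. Orders of the coding error of L\'evy processes in $L^p$ are found in \cite{AD,LP}, and coding of martingales with an $L^2$ error is considered in \cite{BM}. The distances in these results involve no change of time.

We show that in Skorokhod space the entropy is a \emph{local} quantity. One adds up, along the path, the entropies of the L\'evy processes which the given process resembles on a small scale, and then takes a quantile. Neither independence of increments nor the Markov property is needed, and the first two theorems require no continuity of the coefficients.

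\subsection{Semimartingales and Skorokhod space}

Let $\D[0,T]$ be the space of c\`adl\`ag functions with values in Euclidean $\R^d$, with the Skorokhod distance
\[
 \rho(x,y):=\inf_\varphi\max\Big\{\sup_t|x(t)-y(\varphi(t))|,\ \sup_t|t-\varphi(t)|\Big\}.
\]
Here $\varphi$ runs over increasing homeomorphisms of $[0,T]$. From now on, $H^{mm}$ refers to the distribution of a process $X$ in $(\D[0,1],\rho)$. The centers of the balls are arbitrary elements of $\D[0,1]$.

Our process $X$ is a semimartingale, and we use the terminology of \cite{JS}. Let $X^c$ be its continuous martingale part, and let $\nu(dt,dx)$ be the compensator of its jumps \emph{of size at most one}. Recall that $X-X^c$ is the compensated sum of these jumps plus a process of finite variation.

By a \emph{pair} $\theta=(c,F)$ we mean a non-negative definite matrix $c$ and a measure $F$ on $\R^d\setminus\{0\}$ that integrates $|x|^2\wedge|x|$. Let $L^\theta$ be the centered L\'evy process with Gaussian covariance $c$ and L\'evy measure $F$. Let $\theta^\ep$ be the pair of $L^\theta/\ep$. We call $\theta$ \emph{stable} if $\theta^\ep=\ep^{-\alpha}\theta$ for some $\alpha\in(1,2]$ and all $\ep>0$. For $\alpha=2$ these are the pairs $(c,0)$. For $\alpha<2$ they are the pairs $(0,F_{\alpha,\lambda})$, where
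\[
  F_{\alpha,\lambda}(dx)=\lambda(du)\,r^{-1-\alpha}dr,\qquad x=ru,\quad |u|=1,
\]
and $\lambda$ is a finite measure on the unit sphere. These measures $\lambda$ carry the weak topology.

\subsection{The main results}

In Section \ref{s:rate} we attach to a pair $\theta$ a number $\Psi(\theta)$, the \emph{entropy rate} of $L^\theta$. For a random variable $V\ge0$ put
\[
  Q_\delta(V):=\inf\{v\ge0:\ \prob(V>v)\le\delta\}.
\]
This function of $\delta$ is monotone, so it is continuous outside a countable set.

\begin{theorem}\label{th1}
Let $X$ be any semimartingale in $\R^d$. Write $d\langle X^c\rangle_t=c_t\,dA_t$ with $A=\tr\langle X^c\rangle$, and let $V:=\int_0^1\Psi(c_t,0)\,dA_t$. Then at every continuity point $\delta$ of $Q_\delta(V)$,
\[
   \lim_{\ep\to0}\ep^2H^{mm}(\ep,\delta)=Q_\delta(V).
\]
For $d=1$ we have $V=\kappa\,\langle X^c\rangle_1$ with the universal constant $\kappa:=\Psi(1,0)$.
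\end{theorem}

If $X^c=0$, this limit vanishes and the small jumps take over.

\begin{theorem}\label{th2}
Let $1<\alpha<2$. Let $X$ be a semimartingale with $X^c=0$ and $\nu(dt,dx)=F_t(dx)\,dA_t$, where $F$ is a predictable kernel and $A$ is continuous, adapted and increasing. Assume that
\begin{enumerate}
\item[a)] for $\prob\otimes dA$-almost all $(\omega,t)$, the measures $\ep^\alpha F_t(\ep\,\cdot)$ converge vaguely on $\R^d\setminus\{0\}$, as $\ep\to0$, to some $F_{\alpha,\lambda_t}$, possibly zero;
\item[b)] $K_t:=\sup_{r>0}r^\alpha F_t(|x|>r)$ satisfies $\int_0^1K_t\,dA_t<\infty$ a.s.
\end{enumerate}
Let $V:=\int_0^1\Psi(0,F_{\alpha,\lambda_t})\,dA_t$. Then at every continuity point $\delta$ of $Q_\delta(V)$,
\[
   \lim_{\ep\to0}\ep^\alpha H^{mm}(\ep,\delta)=Q_\delta(V).
\]
\end{theorem}

For example, let $L$ be a real $\alpha$-stable L\'evy process with L\'evy measure $F$, where $1<\alpha<2$. If $X$ is $\int\sigma\,dL$ plus a continuous adapted process of finite variation, with $\sigma$ predictable and locally bounded, then $V=\Psi(0,F)\int_0^1|\sigma_t|^\alpha dt$. The case $\sigma\equiv1$, together with Theorems \ref{th1} and \ref{th4}, answers the question of \cite{KL} for $1<\alpha\le2$: the entropy is equivalent to a positive multiple of $\ep^{-\alpha}$.

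The index may also vary along the path.

\begin{theorem}\label{th3}
Let $X$ be a semimartingale with $X^c=0$ and $\nu(dt,dx)=\mathbf 1_{\{|x|\le1\}}F_{\alpha_t,\lambda_t}(dx)\,dt$. Assume that $(\alpha_t,\lambda_t)$ is adapted and left continuous with right limits. Assume also that $\alpha_t$ and the total mass of $\lambda_t$ stay in non-random compact subsets of $(1,2)$ and $(0,\infty)$, respectively. Put
\[
   V_\ep:=\int_0^1\Psi(0,F_{\alpha_t,\lambda_t})\,\ep^{-\alpha_t}\,dt,\qquad \alpha^*:=\sup_{0<t\le1}\alpha_t .
\]
Then for $0<\delta_1<\delta<\delta_2<1$, as $\ep\to0$,
\begin{equation}\label{var1}
  (1-o(1))\,Q_{\delta_2}(V_\ep)\le H^{mm}(\ep,\delta)\le(1+o(1))\,Q_{\delta_1}(V_\ep).
\end{equation}
At every continuity point $\delta$ of $Q_\delta(\alpha^*)$,
\begin{equation}\label{var2}
  \lim_{\ep\to0}\frac{\ln H^{mm}(\ep,\delta)}{|\ln\ep|}=Q_\delta(\alpha^*).
\end{equation}
\end{theorem}

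The model case is a stable-like Markov process \cite{Ba}, where $\alpha_t$ is a continuous function of $X(t-)$. Whenever $\alpha^*$ is not constant, the very order of the entropy depends on $\delta$.

Restricting the centers to a set of full measure costs at most a doubling of $\ep$, which does not affect \eqref{var2}. So the whole distribution of $\alpha^*$ is an invariant of the metric measure space, even under measure preserving isometries defined only almost everywhere.

We have no closed formula for $\Psi$. The following is what we prove about it.

\begin{theorem}\label{th4}
For every non-zero stable pair, $0<\Psi(\theta)<\infty$ and $\Psi(a\theta)=a\Psi(\theta)$, $a\ge0$. The functions $c\mapsto\Psi(c,0)$ and $(\alpha,\lambda)\mapsto\Psi(0,F_{\alpha,\lambda})$, $1<\alpha<2$, are continuous. Moreover, $\kappa\le\frac14\ln2$.
\end{theorem}

\begin{remark}
The uniform norm behaves differently in two ways.

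First, by Anderson's inequality, every uniform ball of radius $\ep$ has Wiener measure at most $\exp(-(\pi^2/8+o(1))\ep^{-2})$. So the uniform entropy of the Wiener measure is asymptotically more than seven times its Skorokhod entropy, although the balls centered at zero coincide.

Second, Theorem \ref{th1} has no uniform analogue, even for continuous martingales with $\langle X\rangle_1=1$. For $k\ge1$, cut $[2^{-k},2^{1-k}]$ into $n_k$ equal slots and pick one uniformly at random. Run an independent Wiener process by a continuous clock that gains $2^{-k}$ in this slot and rests in the others. Put $\ep_k:=2^{-k/2}/16$. With probability above $3/4$, the increment over the chosen slot exceeds $4\ep_k$ in absolute value. Two such paths with different slots cannot lie in one uniform ball of radius $\ep_k$. Thus at least $n_k/4$ balls are needed for $\delta=1/2$, and $n_k$ is arbitrary.
\end{remark}

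Several ideas below are borrowed. Joining block codes by discretized corrections comes from \cite{DS}, and the use of the intrinsic clock from \cite{De}. Sampling at exit times is used in \cite{AD,KL}. Uniform approximation by paths of small variation is the subject of \cite{LM}. The proof of Lemma \ref{l:dict} adapts the covering argument of D.\,Ornstein and B.\,Weiss \cite{OW}.

The main new difficulty lies in the lower bound. A Skorokhod ball is not a product over time blocks, and its center may oscillate arbitrarily often. We overcome this by cutting the center into pieces of bounded diameter.

Section \ref{s:rate} introduces the entropy rate and a division of time into blocks. Sections \ref{s:lower} and \ref{s:upper} contain the two bounds, and Section \ref{s:thm} derives the theorems from them. All lemmas are proved in Section \ref{s:lem}. We close with some open questions.

We write $\Var(z;E)$ for the total variation measure of a c\`adl\`ag function $z$ on a set $E$, jumps at the points of $E$ included. The symbol $o_P(n)$ denotes a quantity whose ratio to $n$ tends to zero in probability.

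\section{The entropy rate}\label{s:rate}

\subsection{Words}

A \emph{word} is a finite non-empty sequence $w=(w_1,\dots,w_\ell)$ of points of $\R^d$, called letters. We say that $w$ \emph{$r$-traces} a function $x$ on $[s,s')$ if there are $s=t_0<t_1<\dots<t_\ell=s'$ such that
\[
   \sup_{t_{i-1}\le t<t_i}|x(t)-w_i|<r,\qquad 1\le i\le\ell .
\]
A \emph{translate} of $w$ is obtained by adding one vector to all letters.

Let $U_T(w;r,b)$ be the set of $x\in\D[0,T]$ which are $r$-traced by a translate of $w$ on some $[s,s')\subset[0,T]$ with $s<b$ and $s'>T-b$. This set is open. If $B^\sigma$ denotes the open $\sigma$-neighborhood of $B\subset\D[0,T]$, then
\begin{equation}\label{nbh}
   U_T(w;r,b)^\sigma\subset U_T(w;r+\sigma,b+\sigma).
\end{equation}

Let $N_T(\theta;r,b,p)$ be the least number of sets $U_T(w;r,b)$ whose union contains $L^\theta$ with probability greater than $p$. It is finite for $p<1$, since every path is traced by a word with rational letters. Define
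\[
  \psi(\theta,r):=\inf_{b>0,\ 0<p<1}\ \liminf_{T\to\infty}\frac{\ln N_T(\theta;r,b,p)}{T},
  \qquad \Psi(\theta):=\psi(\theta,1).
\]
The function $\psi$ is non-increasing in $r$. Linear changes of time and space give $\psi(a\theta,r)=a\psi(\theta,r)$ and $\psi(\theta,r)=\Psi(\theta^r)$. For a stable pair of index $\alpha$ it follows that
\begin{equation}\label{scal}
   \psi(\theta,r)=r^{-\alpha}\Psi(\theta).
\end{equation}

\subsection{Admissible martingales}

Fix $q\in(1,2)$, put $\chi:=(1-1/q)/2$, and let
\[
  |\theta|:=\tr c+\int(|x|^2\wedge|x|^q)\,F(dx),\qquad \KK:=\{\theta:\ |\theta|\le1\}.
\]
Take a continuous truncation function $\phi$. Give $\KK$ the topology generated by $c+\int\phi\phi^{\top}dF$ and by the integrals $\int g\,dF$, where $g$ is bounded, continuous and vanishes near zero. The moment bound makes the measures $F$ tight at infinity, so $\KK$ is compact and metrizable. It also makes $\int(\phi(x)-x)F(dx)$ continuous on $\KK$. We fix a compatible metric $\dist\le1$.

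A martingale $Y$ with $Y(0)=0$ and filtration $(\GG_t)$ is \emph{admissible} if $d\langle Y^c\rangle_t=c_t\,dt$, the compensator of all its jumps is $F_t(dx)\,dt$, and the predictable process $\vartheta_t=(c_t,F_t)$ takes values in $\KK$. We put $Y^a(\cdot):=Y(a+\cdot)-Y(a)$.

Two parameters are used throughout: $\eta\in(0,1/100]$ and $\beta\in(0,1)$. Constants $C_\eta$ depend only on $d,q,\eta$ and may change from line to line.

\begin{lemma}\label{l:skel}
For every admissible $Y$ there is a c\`adl\`ag process $Z^Y$ such that $|Y-Z^Y|\le\eta$ and the variables $\xi_j:=\Var(Z^Y;(j-1,j])$ satisfy $\E\xi_j^q\le C_\eta$. If $Y$ is a L\'evy process, the $\xi_j$ are i.i.d.
\end{lemma}

The definition of $\psi$ only asks to cover a set of positive probability. The next lemma shows that nearly the same rate suffices for almost all paths.

\begin{lemma}\label{l:dict}
There is $C_0=C_0(d,q)$ such that $\psi(\theta,1/2)\le C_0$ on $\KK$. Let $\theta\in\KK$ and $r\in[1/2,1]$. Then for all large integers $T$ there is a family of at most $e^{(\psi(\theta,r)+\beta)T}$ words such that, with probability greater than $1-\beta$, one of them $(r+\eta)$-traces $L^\theta$ on $[0,T)$.
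\end{lemma}

The following lemma gives both bounds for one block of a martingale whose characteristics are close to $\theta$.

\begin{lemma}\label{l:block}
For every $\theta\in\KK$ there are an integer $T=T_\theta\ge1/\beta$, a number $\zeta_\theta>0$ and a family $\DD_\theta$ of at most $e^{(\Psi(\theta)+\beta)T}$ words with the following property. For every admissible $Y$ and $a\ge0$, almost surely on the event
\begin{equation}\label{reg}
   \E\Big[\int_a^{a+T}\dist(\vartheta_t,\theta)\,dt\ \Big|\ \GG_a\Big]\le\zeta_\theta T
\end{equation}
we have
\begin{equation}\label{bl1}
  \prob\Big(Y^a\notin\bigcup_{w\in\DD_\theta}U_T(w;1+2\eta,2)\ \Big|\ \GG_a\Big)\le2\beta .
\end{equation}
If $\theta\ne0$, there are also $b=b_\theta\in(0,T/2)$ and a Borel set $B_\theta\subset\D[0,T]$, not depending on $Y$ or $a$, such that almost surely on the event \eqref{reg}
\begin{align}
  \prob(Y^a\in B_\theta\mid\GG_a)&\le4\beta,\label{bl2}\\
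  \prob\big(Y^a\in U_T(w;1-3\eta,b)\setminus B_\theta\mid\GG_a\big)&\le2e^{-(\Psi(\theta)-\beta)T}\quad\text{for each word }w.\label{bl3}
\end{align}
The set $B_\theta$ contains every function whose oscillation on $(0,b)$ or on $(T-b,T)$ is at most $10$.
\end{lemma}

\subsection{Division into blocks}\label{ss:blocks}

In Sections \ref{s:lower} and \ref{s:upper} the following objects are given for each $\ep$: an integer $n$, with $n\to\infty$ as $\ep\to0$; an admissible martingale $Y$ with characteristics $\vartheta$; a predictable $\KK$-valued process $\bar\vartheta$; and a c\`adl\`ag process $R$ with $R(0)=0$. We study
\[
   \tX:=Y+R
\]
under two conditions. The first says that the characteristics vary slowly, the second that $R$ is negligible.
\begin{enumerate}
\item[(C1)] For every $s\ge0$, \ $\E\int_0^n\dist(\bar\vartheta_t,\vartheta_{t+s})\,dt=o(n)$.
\item[(C2)] For every $\eta>0$ there are c\`adl\`ag processes $Z^R$ with $|R-Z^R|\le\eta$ on $[0,n]$ and $\Var(Z^R;[0,n])=o_P(n)$.
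\end{enumerate}
Put $Z:=Z^Y+Z^R$, so that $|\tX-Z|\le2\eta$ on $[0,n]$.

Fix $\eta$ and $\beta$. A \emph{labelling} is a Borel map $\pi:\KK\to\KK$ with finite range such that $\dist(\theta,\pi(\theta))<\zeta_{\pi(\theta)}/2$ for all $\theta$. Labellings exist by compactness, and we fix any one of them. Let $T_*$ be a common multiple of the numbers $T_\theta$, $\theta\in\pi(\KK)$, so large that $\pi(\KK)$ has at most $e^{\beta T_*}$ elements.

The intervals $[kT_*,(k+1)T_*)\subset[0,n)$ with $k\ge1$ are called \emph{segments}. There is a non-random $u=u(\ep)\in(0,1)$ such that
\begin{equation}\label{slow}
   \E\sum_k\int_{kT_*}^{(k+1)T_*}\dist(\bar\vartheta_{kT_*-u},\vartheta_t)\,dt=o(n).
\end{equation}
Indeed, the integral of the left side over $u\in(0,1)$ is at most
\[
  \int_0^{T_*+1}\E\int_0^n\dist(\bar\vartheta_t,\vartheta_{t+s})\,dt\,ds,
\]
which is $o(n)$ by (C1) and bounded convergence.

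Give the $k$-th segment the $\GG_{kT_*}$-measurable \emph{label} $\theta=\pi(\bar\vartheta_{kT_*-u})$. Cut it into \emph{blocks} $[a,a+T_\theta)$, each carrying this label. Put
\[
   \widehat I:=\sum_{\text{blocks}}\Psi(\theta)\,T_\theta .
\]
There are at most $\beta n$ blocks. Hence there are at most $e^{2\beta n}$ ways to choose all labels and then a subset of the blocks.

A block is \emph{regular} if \eqref{reg} holds for it, and \emph{quiet} if the variation of $Z^R$ on it is at most $\eta$. On a quiet block, $R$ stays within $2\eta$ of a constant.

For an irregular block, the conditional expectation, given $\GG_a$, of its contribution to the sum in \eqref{slow} exceeds $\zeta_\theta T_\theta/2$. The number of blocks that are not quiet is at most $\Var(Z^R;[0,n])/\eta$. Consequently,
\begin{equation}\label{few}
  \E\,(\text{total length of the blocks that are irregular or not quiet})=o(n).
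\end{equation}

Finally, we put $\omega:=C_\eta\beta^\chi$, with a constant large enough for the next two propositions. It depends neither on the labelling nor on the processes.

\section{The lower bound}\label{s:lower}

We say that a word $w$ \emph{$r$-covers} $\tX$ if a translate of some initial part $(w_1,\dots,w_k)$ of it $r$-traces $\tX$ on $[0,n)$.

\begin{proposition}\label{p:low}
Let $h=h(\ep)$, and let $\WW=\WW(\ep)$ be any families of at most $e^h$ words. Then
\[
  \limsup_{\ep\to0}\ \prob\big(\widehat I\ge h+\omega n,\ \text{a word of $\WW$ $(1-5\eta)$-covers }\tX\big)\le\omega .
\]
\end{proposition}

\begin{proof}
Call a block $[a,a+T_\theta)$ \emph{useful} if it is regular and quiet, $\theta\neq0$, and $Y^a\notin B_\theta$. Call an outcome \emph{typical} if
\begin{itemize}
\item the blocks which have non-zero labels but are not useful have total length at most $2\sqrt\beta\,n$, and
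\item $\Var(Z;[0,n])\le n/\sqrt\beta$.
\end{itemize}
By \eqref{bl2}, \eqref{few}, Lemma \ref{l:skel}, (C2) and Markov's inequality, the other outcomes have probability at most $C_\eta\sqrt\beta+o(1)$. Recall that $\Psi\le C_0$ and $\Psi(0)=0$. Hence a typical outcome with $\widehat I\ge h+\omega n$ satisfies
\begin{equation}\label{useful}
   \sum_{\text{useful blocks}}(\Psi(\theta)-\beta)T_\theta\ \ge\ h+\big(\omega-2C_0\sqrt\beta-\beta\big)n .
\end{equation}

Fix $w\in\WW$ and cut it into \emph{pieces}. A new piece begins at the first letter whose distance from the first letter of the current piece exceeds $4$. The pieces depend on $w$ only. Let $w[i,i')$ be the word formed by the pieces numbered $i,\dots,i'-1$.

Suppose that the outcome is typical and that $w$ $(1-5\eta)$-covers $\tX$. At each time the translated letter in use is within $1$ of $Z$. So $Z$ moves by more than $2$ between the starting times of consecutive pieces. Thus at most $2n/\sqrt\beta$ pieces are used, however long the word is.

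Consider a useful block $[a,a+T)$ with label $\theta$, and let $b=b_\theta$. While a single piece is in use, $\tX$ stays in a ball of radius $5-5\eta$. The block is quiet, so the oscillation of $Y$ over such a part of the block is at most $10$. Since $Y^a\notin B_\theta$, some piece starts in $(a,a+b)$ and another one starts in $(a+T-b,a+T)$. Let $i<i'$ be their numbers. Using quietness again, we get
\begin{equation}\label{inblock}
    Y^a\in U_T\big(w[i,i');1-3\eta,b\big)\setminus B_\theta .
\end{equation}

The numbers $i,i'$, listed along all useful blocks, form a strictly increasing sequence of at most $2\beta n$ positive integers not exceeding $2n/\sqrt\beta$. There are at most $(e\beta^{-3/2})^{2\beta n}$ such sequences.

Now fix the word, the labels, the set of useful blocks and this sequence, subject to \eqref{useful}. The blocks and the sets in \eqref{inblock} become non-random. Condition successively at the left ends of the blocks and apply \eqref{bl3}. The probability that \eqref{reg} and \eqref{inblock} hold for all chosen blocks is at most
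\[
   2^{\beta n}\exp\big(-h-(\omega-2C_0\sqrt\beta-\beta)n\big).
\]
The number of choices is at most $e^h\,e^{2\beta n}(e\beta^{-3/2})^{2\beta n}$. If the constant in $\omega$ is large enough, the product of these two bounds tends to zero. Only the outcomes that are not typical remain.
\end{proof}

\section{The upper bound}\label{s:upper}

Here we trace most of the path by words from the families $\DD_\theta$. The next lemma says that the remaining gaps are cheap to fill. Its proof uses only Lemma \ref{l:skel}.

\begin{lemma}\label{l:fill}
Let $r\in[1/4,2]$ and let $n$ be large. To every list of at most $\beta n$ words one can attach a family of at most $\exp(C_\eta\beta^\chi n)$ words, each longer than the total length of the list by at most $C_\eta n$, so that the following holds.

Let $\tX=Y+R$, where $Y$ is admissible and $R$ satisfies {\rm(C2)}. Suppose that translates of the words of a random list of this kind $r$-trace $\tX$ on successive disjoint subintervals of $[0,n)$. Let $J\subset\{1,\dots,n\}$ be a random set with $\E|J|\le8\beta n$ such that each $[j-1,j]$, $j\le n$, $j\notin J$, lies in the interior of one of these subintervals. Then, with probability at least $1-\beta^\chi-o(1)$, a word of the attached family $(r+\eta)$-traces $\tX$ on $[0,n)$.
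\end{lemma}

\begin{proposition}\label{p:up}
For any $h=h(\ep)\ge0$ there are families $\WW$ of at most $e^{h+\omega n}$ words, of length $O(n)$, such that
\[
  \limsup_{\ep\to0}\ \prob\big(\widehat I\le h,\ \text{no word of $\WW$ $(1+5\eta)$-traces $\tX$ on }[0,n)\big)\le\omega .
\]
\end{proposition}

\begin{proof}
Call a block \emph{coded} if it is quiet and $Y^a\in U_{T_\theta}(w;1+2\eta,2)$ for some $w\in\DD_\theta$. A translate of $w$ then $(1+4\eta)$-traces $\tX$ on the block, apart from two end intervals of length less than $2$. List the first such word of each coded block.

Let $J$ consist of the unit intervals outside the coded blocks, and of the two first and two last unit intervals of each coded block. By \eqref{bl1} and \eqref{few},
\[
   \E|J|\le2\beta n+4\beta n+2T_*+o(n).
\]
So Lemma \ref{l:fill} applies with $r=1+4\eta$.

At most $e^{2\beta n}e^{h+\beta n}$ lists can occur on $\{\widehat I\le h\}$. Let $\WW$ be the union of the families attached to them. Only finitely many finite families $\DD_\theta$ are involved, so its words have length $O(n)$.
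\end{proof}

\section{Proofs of theorems}\label{s:thm}

\subsection{Proof of Theorem \ref{th4}}

Let $\beta$ be so small that $\omega<1/4$. We claim that for $\theta\in\KK$ and every stable $\theta'\in\KK$,
\begin{equation}\label{cont}
  \dist(\theta',\theta)<\zeta_\theta/2\quad\Longrightarrow\quad|\Psi(\theta')-\Psi(\theta)|\le\omega+20\,C_0\eta .
\end{equation}
Take $Y=L^{\theta'}$, $R=0$, $\bar\vartheta\equiv\theta'$, and a labelling with $\pi(\theta')=\theta$. Then $\widehat I$ is non-random and $\widehat I=\Psi(\theta)n-O(1)$.

Proposition \ref{p:up} gives $\psi(\theta',1+5\eta)\le\Psi(\theta)+\omega$. Next apply Proposition \ref{p:low} to the families of Lemma \ref{l:dict}, taken with $r=1-6\eta$ and an arbitrarily small parameter in place of $\beta$. This gives $\psi(\theta',1-6\eta)\ge\Psi(\theta)-\omega$. Now \eqref{cont} follows from \eqref{scal} and the bound $\Psi(\theta')\le C_0$.

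Choosing first $\eta$ and then $\beta$ small, we see that $\Psi$ is continuous on the set of stable pairs in $\KK$. Homogeneity was noted in Section \ref{s:rate}. A stable pair has $|\theta|<\infty$ when $q<\alpha$, and $q$ can be taken arbitrarily close to $1$. This proves finiteness and the stated continuity. The rest of the theorem is the following lemma.

\begin{lemma}\label{l:pos}
We have $\Psi(\theta)>0$ for every non-zero stable pair, and $\kappa\le\frac14\ln2$.
\end{lemma}

\subsection{From words to balls}

Theorems \ref{th1}--\ref{th3} will follow from one statement.

\begin{proposition}\label{p:gen}
Suppose that for each $\ep$ there is a random increasing homeomorphism $\Lambda$ of $[0,\infty)$ such that
\[
   \ep^{-1}\big(X(t\wedge1)-X(0)\big)=\tX(\Lambda(t)),\qquad t\ge0,
\]
where $\tX$ is as in Section \ref{ss:blocks}. Assume that all values of $\bar\vartheta$ are stable and that $n\ge\ep^{-q}$ for small $\ep$. Put $I:=\int_0^n\Psi(\bar\vartheta_t)\,dt$. Let $h=h(\ep)\ge0$ and $\gamma,\delta\in(0,1)$.
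\begin{enumerate}
\item[a)] If $\liminf\prob(I\le h,\ \Lambda(1)<n)>1-\delta$, then $H^{mm}((1+\gamma)\ep,\delta)\le h+\gamma n$ for small $\ep$.
\item[b)] If $\liminf\prob(I\ge h)>\delta$, then $H^{mm}((1-\gamma)\ep,\delta)\ge h-\gamma n$ for small $\ep$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\eta$ and then $\beta$ so that $6\eta\le\gamma$, $\omega+20C_0\eta<\gamma/4$, and $\omega$ is less than the gap in the assumed strict inequality. Take a labelling with $\dist(\theta,\pi(\theta))<\zeta_{\pi(\theta)}/4$ for all $\theta$.

By \eqref{slow} and by (C1) with $s=0$, outside a set of times of length $o_P(n)$ the pair $\bar\vartheta_t$ is closer than $\zeta_\theta/2$ to the current label $\theta$. Hence \eqref{cont} yields
\begin{equation}\label{IIhat}
   \prob\big(|I-\widehat I|>\gamma n/4\big)\to0 .
\end{equation}

a) By Proposition \ref{p:up} and \eqref{IIhat}, there is a family of at most $e^{h+\gamma n/2}$ words of length at most $\ell=O(n)$ with the following property. For small $\ep$, with probability greater than $1-\delta$, one of them $(1+5\eta)$-traces $\tX$ on $[0,n)$, while $\Lambda(1)<n$ and $|X(0)|\le1/\ep$.

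On this event $X$ is uniformly within $(1+5\eta)\ep$ of a step function on $[0,1]$. Its successive values are $X(0)+\ep w_i$, and it switches at some times $0<t_1<\dots<t_k\le1$, $k<\ell$.

Replace $X(0)$ by a nearest point of an $\eta\ep$-net of the ball of radius $1/\ep$. Divide $(0,1)$ into $\lceil1/\ep\rceil$ cells of equal length, and add the cell $\{1\}$. Record only the number of times $t_i$ in each cell, and replace these times by equally spaced points $s_i$ inside the same cell. The piecewise linear homeomorphism sending $t_i$ to $s_i$ moves no point by more than $\ep$. So the resulting step function $y$ satisfies $\rho(X,y)\le(1+6\eta)\ep$.

Each word produces at most $C_\eta\ep^{-2d}(\ell+1)^{1/\ep+2}$ functions $y$. This is $e^{o(n)}$ because $1/\ep\le n^{1/q}$, and a) follows.

b) Let $y\in\D[0,1]$. Approximate $y/\ep$ on $[0,1)$ within $\eta/2$ by a right continuous step function. Write down its successive values and append the letter $y(1)/\ep$. If $\rho(X,y)\le(1-6\eta)\ep$, this word $(1-5\eta)$-covers $\tX$.

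Suppose that b) fails along a sequence of $\ep$. We then obtain families of at most $e^{h-\gamma n}$ words which $(1-5\eta)$-cover $\tX$ with probability at least $1-\delta$. By \eqref{IIhat} and the choice of $\omega$, the probability that $\tX$ is covered and $\widehat I\ge(h-\gamma n)+\omega n$ has lower limit greater than $\omega$. This contradicts Proposition \ref{p:low}.
\end{proof}

\subsection{Proof of Theorems \ref{th1} and \ref{th2}}

For Theorem \ref{th1} put $\alpha=2$, $M:=X^c$ and $\Theta_t=\theta_t:=(c_t,0)$. For Theorem \ref{th2} let $M$ be the compensated sum of the jumps of size at most one, $\Theta_t:=(0,F_t)$ and $\theta_t:=(0,F_{\alpha,\lambda_t})$. Take $q<\alpha$. Then
\[
   |\ep^\alpha\Theta_t^\ep|\le K'_t\qquad\text{for all }\ep>0,
\]
where $K'_t=\tr c_t$ in the first case, and $K'_t$ is a constant multiple of $K_t$ in the second.

\emph{Choice of the clock.} Replace $A_t$ by $t+\int_0^t(1+K'_s)\,dA_s$. Multiply $\Theta_t$ and $\theta_t$ by the predictable density of the old clock with respect to the new one. By homogeneity, $V=\int_0^1\Psi(\theta_t)\,dA_t$ does not change. After time $1$, let $A$ grow at unit speed and put $\Theta_t=\theta_t=0$.

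Now $A$ is continuous and strictly increasing. After a change on a null set, $\ep^\alpha\Theta_t^\ep\in\KK$ and $\ep^\alpha\Theta^\ep_t\to\theta_t$ in $\KK$. In the second case this convergence follows from the vague one, since the tails of all these measures are bounded by a multiple of $r^{-\alpha}$. In particular, $\theta$ is predictable.

Fix $0<\delta_1<\delta<\delta_2<1$ and $S\ge1$ with $\prob(A_1\ge S)<\min\{\delta-\delta_1,\delta_2-\delta\}$. Put
\[
  n:=\lceil S\ep^{-\alpha}\rceil,\quad \Lambda:=\ep^{-\alpha}A,\quad Y(\Lambda(t)):=M(t\wedge1)/\ep,\quad\bar\vartheta_{\Lambda(t)}:=\theta_t .
\]
By the rules for a continuous change of time \cite[Ch.~X]{Ja}, $Y$ is admissible for the time-changed filtration, with $\vartheta_{\Lambda(t)}=\ep^\alpha\Theta_t^\ep$. The process $R$ is obtained in the same way from $X-X(0)-M$.

\emph{Condition {\rm(C1)}.} Let $\tilde\theta,\widetilde\Theta$ denote $\theta,\Theta$ composed with $A^{-1}$. For small $\ep$, the expression in (C1) divided by $n$ is at most
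\[
  \E\int_0^{S+2}\Big(\dist(\tilde\theta_v,\tilde\theta_{v+s\ep^\alpha})+\dist(\tilde\theta_v,\ep^\alpha\widetilde\Theta_v^\ep)\Big)dv .
\]
For each path the first term tends to zero in measure, by Lusin's theorem. The second tends to zero pointwise. Bounded convergence gives (C1).

\emph{Condition {\rm(C2)}.} In Theorem \ref{th2}, $X-M$ has finite variation. So $Z^R:=R$ has variation $O(1/\ep)=o(n)$ almost surely.

In Theorem \ref{th1}, for each $a\in(0,1]$ we have $X-X(0)-X^c=M_a+G_a$. Here $G_a$ has finite variation and $M_a$ is the compensated sum of the jumps of size at most $a$. Moreover,
\[
  \tr\langle M_a\rangle_1\le\int_0^1\!\!\int_{|x|\le a}|x|^2\,\nu(dt,dx)\to0\quad\text{a.s., as }a\to0,
\]
see \cite[II.1.33, II.2.34]{JS}. Sample $M_a$ each time it has moved by at least $\eta\ep$ since the last sample. Let $\Sigma$ be the sum of the squared sampled increments up to time $1$. The running sum is dominated by $\tr\langle M_a\rangle$ in the sense of Lenglart, so \cite[I.3.30]{JS} gives
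\[
   \prob(\Sigma\ge v)\le v+\prob\big(\tr\langle M_a\rangle_1\ge v^2\big),\qquad v>0 .
\]
Hence $\Sigma\to0$ in probability as $a\to0$, uniformly in $\ep$.

The sampled path has variation at most $\Sigma/(\eta\ep)$. Adding $G_a$ and rescaling, we get a process $Z^R$ within $\eta$ of $R$ such that
\[
   \ep^2\Var(Z^R;[0,n])\le\Sigma/\eta+\ep\Var(G_a;[0,1]).
\]
If $a=a(\ep)\to0$ slowly enough, the right side tends to zero in probability.

\emph{Conclusion.} On $\{A_1<S\}$ we have $\Lambda(1)<n$ and $I=\ep^{-\alpha}V$. For any $V\ge0$,
\begin{equation}\label{quant}
   \prob\big(V\le Q_{\delta_1}(V)\big)\ge1-\delta_1,\qquad\prob\big(V\ge Q_{\delta_2}(V)\big)\ge\delta_2 .
\end{equation}
Apply Proposition \ref{p:gen} with $h=\ep^{-\alpha}Q_{\delta_1}(V)$ in a) and with $h=\ep^{-\alpha}Q_{\delta_2}(V)$ in b). Letting $\gamma\to0$ gives
\[
  Q_{\delta_2}(V)\le\liminf_{\ep\to0}\ep^\alpha H^{mm}(\ep,\delta)\le\limsup_{\ep\to0}\ep^\alpha H^{mm}(\ep,\delta)\le Q_{\delta_1}(V).
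\]
Both theorems follow as $\delta_1,\delta_2\to\delta$.

\subsection{Proof of Theorem \ref{th3}}

Let $\alpha_->1$ be a non-random lower bound for $\alpha_t$, and take $q<\alpha_-$. Put $\theta_t:=(0,F_{\alpha_t,\lambda_t})$. This time the shape of the clock depends on $\ep$:
\[
   \Lambda(t):=\int_0^t|\theta_s|\,\ep^{-\alpha_s}ds,\qquad\bar\vartheta_{\Lambda(t)}:=\theta_t/|\theta_t|,\qquad t\le1 .
\]
After time $1$, let $\Lambda$ grow at unit speed and put $\bar\vartheta=0$. Define $Y$ and $R$ as for Theorem \ref{th2}. Then $\vartheta$ is $\bar\vartheta$ with the jumps larger than $1/\ep$ removed. So $Y$ is admissible and $\dist(\vartheta_t,\bar\vartheta_t)\to0$ uniformly.

By Theorem \ref{th4} and compactness, $\Psi(\theta_t/|\theta_t|)\ge c_0$ for a non-random $c_0>0$. Let $h$ be $Q_{\delta_1}(V_\ep)$ or $Q_{\delta_2}(V_\ep)$, and put $n:=\lceil2h/c_0\rceil$. Then $n$ is at least a constant multiple of $\ep^{-\alpha_-}$, so (C2) holds with $Z^R=R$.

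Let $\sigma>0$. For each path, $[0,1]$ splits into finitely many intervals, not depending on $\ep$, inside which $\theta_t/|\theta_t|$ oscillates by less than $\sigma$. So for fixed $s$ the set $\{t:\dist(\bar\vartheta_t,\bar\vartheta_{t+s})>\sigma\}$ has length bounded in $\ep$. Bounded convergence gives (C1).

We always have $V_\ep\ge c_0\Lambda(1)$. If $\Lambda(1)\le n$, then $I=V_\ep$, and otherwise $I\ge c_0n\ge h$. Therefore
\[
  \{V_\ep\le h\}\subset\{I\le h,\ \Lambda(1)<n\},\qquad\{V_\ep\ge h\}\subset\{I\ge h\}.
\]
By \eqref{quant}, Proposition \ref{p:gen} applies. Since $n=O(h)$ and $V_{r\ep}/V_\ep$ lies between $1$ and $r^{-2}$, letting $\gamma\to0$ proves \eqref{var1}.

Finally, $\ln V_\ep/|\ln\ep|$ converges almost surely to the essential supremum of $\alpha_t$, which equals $\alpha^*$ by left continuity. So \eqref{var1} implies \eqref{var2}.

\section{Proofs of lemmas}\label{s:lem}

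\subsection{Proof of Lemma \ref{l:skel}}

Write $Y=Y'+Y''$, where $Y''$ is the compensated sum of the jumps larger than one. The variation of $Y''$ on $(j-1,j]$ is at most $1+\sum|\Delta Y|$, the sum being over these jumps. The compensator of this sum is at most $1$. Since $q\le2$, the Burkholder--Davis--Gundy inequality bounds the $q$-th moment of the compensated sum by $C\,\E\sum|\Delta Y|^q\le C$.

The martingale $Y'$ has jumps of size at most one, and $\tr\langle Y'\rangle$ grows at most at unit speed. Hence $\E|Y'(j)-Y'(j-1)|^4\le C$. Sample $Y'$ at every integer, and also each time it has moved by at least $\eta$ since the last sample. Let $Z'$ be the resulting step process.

The successive increments $D_i$ of $Z'$ on $(j-1,j]$ are martingale differences, and all but the last have norm at least $\eta$. Thus
\[
   \sum|D_i|\le\eta+\eta^{-1}\sum|D_i|^2,\qquad\E\Big(\sum|D_i|^2\Big)^2\le C,
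\]
the second bound being Burkholder's inequality. Take $Z^Y:=Z'+Y''$. For a L\'evy process, $\xi_j$ is a fixed functional of the increments on $[j-1,j]$, so the $\xi_j$ are i.i.d.

\subsection{Proof of Lemma \ref{l:fill}}

Let $E$ be the set of points of $[0,n]$ that are not interior to a traced subinterval. Then $E\subset\{0\}\cup\bigcup_{j\in J}(j-1,j]$. By H\"older's inequality and Lemma \ref{l:skel},
\[
   \E\sum_{j\in J}\xi_j\le(C_\eta n)^{1/q}(\E|J|)^{1-1/q}\le C_\eta\beta^{2\chi}n .
\]
Let $Z=Z^Y+Z^R$. By Markov's inequality and (C2), with probability at least $1-\beta^\chi-o(1)$ we have $\Var(Z;E)\le v:=C_\eta\beta^\chi n$. We work on this event.

Fix a cubic lattice such that every point of $\R^d$ is within $\eta$ of it. We build a word from \emph{fragments} of two kinds.
\begin{itemize}
\item On each traced subinterval take the given translate, shifted by at most $\eta$ so that its first letter is a lattice point.
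\item In each non-empty gap, sample $Z$ at the left end and then each time it has moved by at least $\eta$ since the last sample. Each sample, rounded to the lattice, is a one-letter fragment. Its error is at most $4\eta$.
\end{itemize}
The concatenation of the fragments $(r+\eta)$-traces $\tX$ on $[0,n)$. Their number is at most $2\beta n+1+v/\eta$.

The first letter of the word is within $3$ of zero. Suppose that two fragments meet at time $t$. Then $t\in E$. The last letter of the earlier one is within $3$ of $Z(t-)$, and the first letter of the later one is within $3$ of $Z(t)$. So these letters differ by at most $6+|\Delta Z(t)|$.

Given the list, the word is determined by two data per fragment. One is its kind. The other is the lattice vector leading to its first letter from the rounded preceding letter, or from zero for the first fragment. For large $n$, the number of these vectors and the sum of their $\ell^1$-norms in lattice units are at most $N:=C_\eta\beta^\chi n$. There are at most $C^N$ such sequences of data, with $C=C(d)$. The words they define form the required family.

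\subsection{Proof of Lemma \ref{l:dict}}

Let $L=L^\theta$. Apply Lemma \ref{l:fill} to $\tX=L$ with the empty list, $J=\{1,\dots,n\}$, $\beta=1/8$, $r=1/4$ and $\eta=1/100$. With probability bounded away from zero, $L$ is $1/2$-traced on $[0,n)$ by one of $e^{C_0n}$ words. This proves the first claim.

For the second, write $\psi=\psi(\theta,r)$ and take a small $\beta_1>0$. By the definition of $\psi$, there are $b,p>0$, numbers $T_i\ge i$ and families $\DD_i$ of at most $e^{(\psi+\beta_1)T_i}$ words such that the events
\[
   E_i(j):=\Big\{L(j+\cdot)-L(j)\in\bigcup_{w\in\DD_i}U_{T_i}(w;r,b)\Big\},\qquad j=0,1,\dots,
\]
have probability greater than $p$. Hence $\prob(\limsup_iE_i(0))\ge p$.

The shift of the increments by one unit of time is ergodic. So there is an integer $k\ge b$ such that
\[
   \prob\Big(\bigcup_{0\le j<k}\limsup_iE_i(j)\Big)>1-\beta_1 .
\]
Choose $i_0\ge k/\beta_1$ with $\sum_{i\ge i_0}e^{-\beta_1i}\le1/2$. Then choose $i_1$ so that the union of the events $E_i(j)$ over $0\le j<k$ and $i_0\le i\le i_1$ has probability greater than $1-\beta_1$. Call an integer $t$ \emph{good} if $E_i(t+j)$ occurs for such a pair $(i,j)$.

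Scan $[0,T]$ from $t=0$. If $t$ is not good, pass to $t+1$. If it is good, take the first suitable pair $(i,j)$, put the first suitable word of $\DD_i$ on the list, and pass to $\lceil t+j+T_i\rceil$. Stop when $t>T-k-1-\max_{i\le i_1}T_i$.

The list has at most $T/i_0\le\beta_1T/k$ words. In each step that adds a word, all but at most $4k$ of the unit intervals passed lie in $[t+j+k,t+j+T_i-k]$, and hence in the interior of the traced interval. Let $J$ index all the other unit intervals of $[0,T]$. Then
\[
   \E|J|\le\beta_1T+4\beta_1T+O(1).
\]

The numbers $T_i$ along the list add up to at most $T$. So the number of possible lists is at most
\[
   e^{(\psi+2\beta_1)T}\sum_{m\ge0}\Big(\sum_{i\ge i_0}e^{-\beta_1T_i}\Big)^m\le2e^{(\psi+2\beta_1)T}.
\]
Apply Lemma \ref{l:fill} with $\beta_1$ in place of $\beta$ and $n=T$. We obtain at most $2\exp((\psi+2\beta_1+C_\eta\beta_1^\chi)T)$ words, one of which $(r+\eta)$-traces $L$ on $[0,T)$ with probability at least $1-\beta_1^\chi-o(1)$. For small $\beta_1$ this is the assertion.

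\subsection{Proof of Lemma \ref{l:block}}

We first compare $Y^a$ with $L=L^\theta$. \emph{For all $T,\sigma>0$ there is $\zeta_\theta>0$ such that, for every admissible $Y$, every $a$ and every Borel set $B\subset\D[0,T]$,}
\begin{equation}\label{prokh}
   \prob(Y^a\in B\mid\GG_a)\le\prob(L\in B^\sigma)+\sigma\quad\text{a.s. on the event \eqref{reg}.}
\end{equation}

Suppose not. Then for $\zeta_\theta=1/k$, $k\ge1$, there are $Y,a,B$ and an event $G\in\GG_a$ of positive probability on which \eqref{reg} holds and \eqref{prokh} fails. Under $\prob(\cdot\mid G)$ the process $Y^a$ is admissible, with characteristics $\vartheta_{a+t}$. We get a sequence of admissible martingales with $\E\int_0^T\dist(\vartheta_t,\theta)\,dt\to0$, whose laws on $\D[0,T]$ stay at Prokhorov distance at least $\sigma$ from the law of $L$.

We use Theorem VIII.2.17 of \cite{JS}. It states that semimartingales starting at zero converge in law to a process with independent increments and no fixed discontinuities, provided three objects converge in probability:
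\begin{itemize}
\item the first characteristic, locally uniformly in time;
\item the modified second characteristic, at each time;
\item the integrals of bounded continuous functions vanishing near zero against the jump compensator, at each time.
\end{itemize}
For an admissible martingale each of these has the form $\int_0^tf(\vartheta_s)\,ds$ with $f$ continuous on the compact set $\KK$. So the theorem applies to our martingales stopped at $T$. As $L$ is a.s.\ continuous at $T$, they converge to $L$ in law in $\D[0,T]$. This contradiction proves \eqref{prokh}.

Now let $\theta\ne0$ and write $\Psi=\Psi(\theta)$. The concentration function of $L(t)$ tends to zero as $t\to\infty$. So we can choose $b>2$ with $\prob(|L(b-2)|\le12)\le\beta$. Take an integer $T\ge\max\{1/\beta,2b+7\}$ so large that Lemma \ref{l:dict} applies with $r=1$ and
\begin{equation}\label{many}
   N_T(\theta;1,b+3,\beta)>e^{(\Psi-\beta)T}.
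\end{equation}
The latter holds for all large $T$ by the definition of $\Psi$. Let $\DD_\theta$ be the family from Lemma \ref{l:dict}. Take $\zeta_\theta$ from \eqref{prokh} with $\sigma:=\min\{\eta,\beta,e^{-\Psi T}\}$.

By \eqref{nbh}, the $\sigma$-neighborhood of the complement of the union in \eqref{bl1} misses $\bigcup_{w\in\DD_\theta}U_T(w;1+\eta,1)$. So \eqref{prokh} gives \eqref{bl1}. This argument does not involve $b$ and covers $\theta=0$ as well.

To construct $B_\theta$, put
\[
   U^k(w):=U_T\big(w;1-(3-k)\eta,\,b+k\big),\qquad k=0,1,2,3 .
\]
Then $U^k(w)^\sigma\subset U^{k+1}(w)$ for $k\le2$. Choose words $w^1,w^2,\dots$, as long as this is possible, so that
\[
   \prob\Big(L\in U^1(w^i)\setminus\bigcup_{j<i}U^1(w^j)\Big)>e^{-(\Psi-\beta)T}.
\]
Fewer than $e^{(\Psi-\beta)T}$ words are chosen. Hence $\prob(L\in\bigcup_iU^3(w^i))\le\beta$ by \eqref{many}.

Let $B'$ be the set of functions with oscillation at most $10$ on $(0,b)$ or on $(T-b,T)$, and put
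\[
   B_\theta:=B'\cup\bigcup_iU^2(w^i).
\]
Every function in $(B')^\sigma$ has an increment of norm at most $12$ over $[1,b-1]$ or over $[T-b+1,T-1]$. Thus $\prob(L\in B_\theta^\sigma)\le3\beta$, and \eqref{prokh} gives \eqref{bl2}.

Finally, for every word $w$,
\[
   \big(U^0(w)\setminus B_\theta\big)^\sigma\subset U^1(w)\setminus\bigcup_iU^1(w^i).
\]
Since the selection has stopped, $L$ belongs to the right side with probability at most $e^{-(\Psi-\beta)T}$. So \eqref{prokh} gives \eqref{bl3}.

\subsection{Proof of Lemma \ref{l:pos}}

\emph{Positivity.} Orthogonal projection onto a line does not increase $N_T$. So we may assume that $d=1$ and, by homogeneity, that $\theta\in\KK$. For $L=L^\theta$ and $t>0$, the stable variable $L(t)$ has a bounded density. Since $\alpha>1$, its support is the whole line. Let $f$ be a bound for the density of $L(1)$.

Put $S_k:=\sup_{[2k+1,2k+2]}L$. Call $k$ a \emph{peak} if both $L(2k+1)$ and $L(2k+2)$ are less than $S_k-3$. These events are independent and have a common probability $p_0>0$.

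Fix $b$ and put $m:=\lceil p_0T/4\rceil$. Let $\Omega_T$ be the event that there are at least $m$ peaks with $[2k,2k+2]\subset[b,T-b]$ and that $\Var(Z^L;[0,T])\le CT$. Here $Z^L$ is from Lemma \ref{l:skel} with $\eta=1/100$. By the law of large numbers, $\prob(\Omega_T)\to1$ for a constant $C$ not depending on $b$.

Let $r\le1/8$, and suppose that $\Omega_T$ occurs and $L\in U_T(w;r,b)$. Cut $w$ into pieces as in Section \ref{s:lower}, with threshold $1$ instead of $4$. The process $Z^L$ moves by more than $1/2$ between the starts of consecutive pieces. So there are at most $2CT+1$ pieces. During one piece, $L$ oscillates by less than $3$.

For each of the peaks counted in $\Omega_T$, take a piece on whose time interval, intersected with $[2k+1,2k+2]$, the supremum of $L$ equals $S_k$. This time interval contains neither $2k+1$ nor $2k+2$, so it lies between them. Therefore the largest letter of the translated piece is within $r$ of $S_k$.

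There are at most $2^{(2C+1)T+1}$ ways to choose $m$ peaks and their pieces. Once they are chosen, each of the $m-1$ differences of consecutive chosen $S_k$ must lie in a prescribed interval of length $4r$, since the translation cancels. Given the past up to time $2k$, the variable $S_k$ has density at most $f$, because it contains the independent summand $L(2k+1)-L(2k)$. Hence
\[
   \prob\big(\Omega_T,\ L\in U_T(w;r,b)\big)\le2^{(2C+1)T+1}(4rf)^{m-1}.
\]
For a small $r$ not depending on $b$, the right side is at most $e^{-T}$ for large $T$. Thus $\psi(\theta,r)\ge1$, and $\Psi(\theta)\ge r^\alpha>0$ by \eqref{scal}.

\medskip
\emph{The bound for $\kappa$.} Let $W$ be a real Wiener process. Put $\tau_0:=0$, and let $\tau_{i+1}$ be the first time after $\tau_i$ when $|W-W(\tau_i)|=2$. Then $\E(\tau_{i+1}-\tau_i)=4$.

To the step from $a=W(\tau_i)$ to $a'=W(\tau_{i+1})$ assign the word consisting of $K$ copies of $(a-1,a+1)$ followed by the letter $(a+a')/2$. For all large $K$, depending on the path, it $(1+2\eta)$-traces $W$ on $[\tau_i,\tau_{i+1})$.

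Indeed, use the letter $a+1$ until $W$ hits $a-\eta$, then $a-1$ until $W$ hits $a+\eta$, and so on. This gives a finite alternating sequence ending with $(a+a')/2$. The surplus initial letters of the word are spent just after $\tau_i$, while $|W-a|<\eta$. If the last letter is repeated, split the last time interval in two.

Concatenate the words of all steps completed by time $T$. With probability tending to one there are at most $(1+\eta)T/4$ such steps. The last one ends after $T-b$ whenever $|W(T)-W(T-b)|\ge4$. Take $b$ large, and then a large non-random $K=K(T)$. The concatenation is determined by the signs of the steps, so for large $T$
\[
   N_T\big((1,0);1+2\eta,b,1/2\big)\le2^{(1+\eta)T/4+1}.
\]
By \eqref{scal}, $\kappa\le(1+2\eta)^2(1+\eta)\frac14\ln2$. Letting $\eta\to0$ completes the proof.

\section{Further research directions}

\subsection{The constants}

We know only that $0<\kappa\le\frac14\ln2$, and we see no reason for the upper bound to be sharp. It would also be interesting to find how $\Psi$ depends on the eigenvalues of $c$ and on the skewness of a stable law.

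\subsection{Indices $\alpha\le1$}

Our method ignores the cost of recording the clock and the drift, which is at most $\ep^{-1}$ up to a logarithm. For $\alpha\le1$ this cost is no longer negligible. The extra logarithm found in \cite{KL} for $\alpha<1$ comes from the jump times. A theorem for semimartingales in that range would need a term for these times and assumptions on the drift.

\subsection{Small $\delta$}

We have kept $\delta$ fixed. For the regime $\ep,\delta\to0$ proposed in \cite{KL}, one may ask how fast $\delta$ can decrease before the quantile formula fails and large deviations of the local entropy begin to matter.

\end{document}
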